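# Distributed Online Convex Optimization with Nonseparable Constraints: When the $T^{3/4}$ Barrier Is Real, and How Much Communication Breaks It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a team of agents, each controlling one block of a joint action, that faces adversarial nonseparable convex costs and constraints for $T$ rounds. Distributed algorithms were long limited to $O(T^{3/4})$ cumulative constraint violation (CCV) at $O(\sqrt T)$ regret, and recent work pays for a better rate with heavy communication. We prove that this barrier binds all deterministic non-communicating algorithms in two models where the constraint value is not common knowledge, and we determine how much communication removes it.

If only the agents involved in a constraint read its value, the optimal CCV at regret $O(T^c)$ without communication is $\Theta(T^{1-c/2})$, exactly the classical trade-off. With $k$ exchanges and $O(\sqrt T)$ regret it is $\Theta(T^{1/2+1/(4k+4)})$, and empty signals are as useful as complete histories. If every agent reads the value with error at most $\delta$, the optimal CCV on any network of diameter $\Delta\le T$ is $\tilde\Theta(\sqrt T+\delta T+\delta^{1/2}T^{3/4}\Delta^{1/4})$. An error $\delta=T^{-1/2}$ is harmless to a single learner. It forces regret plus CCV of $\Omega(T^{3/4})$ on two silent agents with scalar actions, and $\tilde\Omega(T)$ exchanges are needed to recover the single-learner rate in general dimension.

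## I. Introduction

In distributed online convex optimization (D-OCO) with long-term constraints, agents act before the current cost and constraint are known. They are judged by their regret and their cumulative constraint violation. For a decade the standard guarantee was regret $O(T^c)$ with violation $O(T^{1-c/2})$ for $c\in[1/2,1)$, both for one learner [2], [3] and for networks [4], [5]. At optimal regret this is the $T^{3/4}$ barrier.

Sinha and Vaze [6] removed the barrier for a single learner by raising the Lagrange multiplier as violation accumulates. Pan et al. [1] then considered teams whose costs and constraints depend nonseparably on the joint action. Their agents exchange beliefs about the whole action in every round. They attribute the barrier to what agents share, and present its removal as bought with communication overhead. That argument compares the upper bounds of particular algorithms. It leaves open whether the barrier ever binds *all* algorithms, and how much communication is then necessary.

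The answer depends on what agents observe. If all of them see both functions in full, each can run the same centralized algorithm. The update in [1] uses much less: one block of each gradient and a local estimate of the constraint value. We study feedback of this kind, with exact partial gradients and two imperfections of the value. Either only the agents involved in the current constraint read it, or everyone reads it with a small error. Both make it hard to raise the multiplier *together*, and a team whose members use different multipliers optimizes the wrong objective.

**Contribution.** We determine the optimal violation in both models.

1. With local readings, the classical trade-off is exactly optimal for silent teams. With $k$ exchanges and regret $O(R)$, the optimal CCV is $\Theta(\sqrt T\,(T/R)^{1/(2k+2)})$ for fixed $k$ and team size (Theorem 1).
2. With $\delta$-approximate readings, we find the minimax sum of regret and CCV on every graph and for every $\delta$, up to one logarithm (Theorem 2). The bound depends on neither the number of agents nor the spectral gap. Without communication, an error that costs one learner $\delta T$ costs a team $\sqrt\delta\,T$.
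3. For $\delta=T^{-1/2}$ and $k$ event-triggered exchanges, the optimal CCV at $O(\sqrt T)$ regret is $\tilde\Theta(T^{3/4}/(k+1)^{1/4})$ (Theorem 3).

The lower bounds allow unlimited memory, computation and message length, so they cover belief sharing.

**Related Works.** Table I compares the rates. The works [2]–[5] use other feedback models, and we do not claim that their algorithms are optimal in those models. A follow-up to [1] uses randomized triggers and obtains $O(T^{2/3})$ regret and signed violation under Slater's condition [7]. For a single learner, noisy constraint values are studied in [8], and rates below $\sqrt T$ in low dimension in [9]. Network lower bounds are known for regret under consensus [10] and for static problems with coupled affine constraints [11]. We know of no earlier lower bound on CCV that is caused by decentralization in this setting. For a specific class of controllers, the harm done by biased measurements of a shared signal is known in frequency control [12].

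Our algorithms use the quadratic penalty of [3], [4] and the exponential potential of [6]. The anchored update resembles gradient sliding [13], and interleaving two sequences to absorb a delay comes from [14]. Our lower bounds use chains of indistinguishable executions, a method from distributed computing [15], [16] and from games without common knowledge [17], [18]. The new difficulty is that negative regret, earned through violation, can pay for disagreement and must be controlled along the whole chain. No proof below relies on the results of [1].

**Table I.** Regret and violation bounds. Our rates are worst-case over the dimension. In the Theorem 1 rows, $N$ and $k$ are fixed.

| Refs | Regret | CCV | Comment |
|---|---|---|---|
| [3], [4] | $O(T^c)$ | $O(T^{1-c/2})$ | one agent; consensus |
| [6] | $O(\sqrt T)$ | $O(\sqrt T\log T)$, $\Omega(\sqrt T)$ | one agent |
| [1], as stated | $O(\sqrt T)$ | $O(\sqrt T)$ | beliefs sent every round |
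| Theorem 1 | $O(T^c)$ | $\Theta(T^{1-c/2})$ | local readings, silent |
| Theorem 1 | $O(\sqrt T)$ | $\Theta(T^{1/2+1/(4k+4)})$ | local readings, $k$ exchanges |
| Theorem 2 | $O(\sqrt T)$ | $\tilde\Theta(\sqrt T+\sqrt\delta\,T)$ | error $\delta$, silent |
| Theorem 2 | $O(\sqrt T)$ | $\tilde\Theta(\Delta^{1/4}\sqrt T)$ | error $T^{-1/2}$, diameter $\Delta\le T$ |
| Theorem 3 | $O(\sqrt T)$ | $\tilde\Theta(T^{3/4}/(k+1)^{1/4})$ | error $T^{-1/2}$, $k$ exchanges |

## II. Problem Formulation

There are $N$ agents and a known horizon $T\ge2$. In round $t$, agent $i$ chooses $a_{i,t}$ in a compact convex set $\mathcal X_i$. The joint action is $a_t\in\mathcal X=\prod_i\mathcal X_i$. The team pays $f_t(a_t)$ and should satisfy $g_t(a_t)\le0$, where $f_t,g_t:\mathcal X\to\mathbb R$. A point $u\in\mathcal X$ is *feasible* if $g_t(u)\le 0$ for all $t$.

**Definition 1 (Regret and CCV).** With $[z]^+=\max\{z,0\}$,
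$$
\mathcal R(T)=\max_{u\text{ feasible}}\sum_{t=1}^T\big(f_t(a_t)-f_t(u)\big),\qquad
\mathcal C(T)=\sum_{t=1}^T[g_t(a_t)]^+ .
$$

**Definition 2 (Feedback).** After round $t$, agent $i$ receives the partial gradients $\nabla_if_t(a_t)$ and $\nabla_ig_t(a_t)$, and a reading of one of two kinds.

- *Local readings.* It receives $g_t(a_t)$ if $\nabla_ig_t(a_t)\ne0$, and no reading otherwise.
- *$\delta$-approximate readings.* It receives $y_{i,t}$ with $|y_{i,t}-g_t(a_t)|\le\delta$. The bound $\delta\in[0,1]$ is known, and the errors are otherwise arbitrary.

**Definition 3 (Communication).** Agents learn nothing else, except through one of two mechanisms.

- *$k$ exchanges.* At the end of any round, any agent may call an exchange, in which all agents pool their complete histories. At most $k$ exchanges may occur on any instance.
- *Network.* At the end of every round, agents send arbitrary messages to their neighbors in a known undirected graph of diameter $\Delta\ge1$. We set $\Delta=\infty$ if the graph is disconnected.

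A team is *silent* if $k=0$ or the graph has no edges. Protocols are deterministic unless stated otherwise. A protocol *guarantees* $(R,V)$ if $\mathcal R(T)\le R$ and $\mathcal C(T)\le V$ on every instance satisfying Assumption 1 below. A tilde in $\tilde O$, $\tilde\Omega$ or $\tilde\Theta$ hides powers of $\log T$.

## III. Distributed Online Primal-Dual with Multiplier Agreement

If all agents use the same multiplier, their blockwise steps form one gradient step on the Lagrangian. Our algorithms therefore communicate only about the multiplier. Below, $\mathcal P$ is Euclidean projection, gradients are evaluated at $a_t$, and $a_1$ is arbitrary.

With local readings, the agents share a penalty level and raise it on a signal. An agent without a reading has $\nabla_ig_t=0$, so it can still perform the update.

> **Algorithm 1** (local readings)
>
> **Input:** $R\in[\sqrt T,T]$ and $k$. Set $\gamma=(T/R)^{1/(k+1)}$ and the common level $\ell=0$.
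>
> After each round $t$, every agent $i$ does the following.
> 1. With $\lambda_t=R\gamma^\ell$ and $p_t=[g_t(a_t)]^+$, set
> $$a_{i,t+1}=\mathcal P_{\mathcal X_i}\Big(a_{i,t}-\frac{\nabla_if_t+\lambda_tp_t\nabla_ig_t}{2\lambda_t}\Big).$$
> 2. If $\ell<k$ and the values $p_s^2$ that it has read at this level sum to at least $2\gamma$, call an exchange with no content.
> 3. If any agent called, increase $\ell$ by one.

With approximate readings, each agent acts at once on its own multiplier and later corrects it to that of agent 1. Time is cut into blocks $I_1,I_2,\dots$ of $\tau\le T$ rounds, the last possibly shorter. Define
$$
\Phi=\Phi(\tau)=\sqrt T+\delta T+\delta^{1/2}T^{3/4}\tau^{1/4},\qquad w=\Phi/T .
$$

> **Algorithm 2** (approximate readings)
>
> **Input:** $\tau$. Set $Q_{i,0}=0$ and the anchors $z_{i,1}=z_{i,2}=a_{i,1}$.
>
> After each round $t\in I_m$, every agent $i$ does the following.
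> 1. *Dual update.* Set $p_{i,t}=[y_{i,t}-\delta]^+$, $s_{i,t}=\min\{1,p_{i,t}/w\}$, and
> $$Q_{i,t}=Q_{i,t-1}+s_{i,t}p_{i,t},\qquad \Lambda_{i,t}=\sqrt T\,e^{Q_{i,t}/(17\Phi)},\qquad \mu_{i,t}=\Lambda_{i,t}s_{i,t}/\Phi .$$
> 2. *Primal update.* With $h_{i,t}=\nabla_if_t+\mu_{i,t}\nabla_ig_t$, set
> $$a_{i,t+1}=\mathcal P_{\mathcal X_i}\Big(a_{i,t}-\frac{h_{i,t}}{2\Lambda_{i,t}}-\frac{a_{i,t}-z_{i,m}}{2\tau}\Big).$$
>
> *Late correction.* Before block $I_{m+2}$ starts, agent $i$ receives $(\mu_{1,t})_{t\in I_m}$. With $\varepsilon_{i,t}=(\mu_{1,t}-\mu_{i,t})\nabla_ig_t$, it sets
> $$z_{i,m+2}=\mathcal P_{\mathcal X_i}\bigg(\frac{\sum_{t\in I_m}(\Lambda_{i,t}a_{i,t}-\tau\varepsilon_{i,t})}{\sum_{t\in I_m}\Lambda_{i,t}}\bigg).$$

**Assumptions.** We need neither Slater's condition nor a bounded dual domain.

**Assumption 1 (Regularity).** The set $\mathcal X$ has diameter at most $D$. The functions $f_t,g_t$ are convex and differentiable, with gradients of norm at most $G$ on $\mathcal X$. A feasible point exists.

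**Remark 1 (Normalization).** We treat $D$ and $G$ as constants. The algorithms and upper bounds are written for $D=G=1$, and the general case follows by rescaling. In the lower bounds, agents 1 and 2 each own the unit ball of $\mathbb R^d$, and any other agent has a single action. Partial gradients there have norm at most 1, so $D=2\sqrt2$ and $G=\sqrt2$.

### A. Theoretic Analysis

We first state three lemmas. The first shows that a late correction costs only its squared size times the block length.

**Lemma 1 (Late Corrections).** Let $D_i$ be the diameter of $\mathcal X_i$. For every $u_i\in\mathcal X_i$, Algorithm 2 satisfies
$$
\sum_{t=1}^T\langle h_{i,t}+\varepsilon_{i,t},\,a_{i,t}-u_i\rangle\le\frac52\Lambda_{i,T}D_i^2+\sum_{t=1}^T\frac{\|h_{i,t}\|^2+\tau\|\varepsilon_{i,t}\|^2}{2\Lambda_{i,t}} .
$$

Our hard instances are built window by window, and each window has its own coordinates in both balls. Fix $r\in(0,1]$. A *continuation* is a list of further rounds whose functions depend only on the coordinates of the current window, together with a comparator $u=(u_1,u_2)$. The comparator is supported on those coordinates, satisfies the constraints of those rounds, and has $\|u_i\|\le r$. The regret of the continuation is $\sum_t(f_t(a_t)-f_t(u))$ over its rounds.

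A *copy* of an agent runs that agent's program from its state at the start of the window, on feedback that we choose, with no exchange taking place. Programs are extended arbitrarily to any feedback on which they are undefined.

**Lemma 2 (Gluing).**

(a) Concatenate at most $r^{-2}$ continuations of total length at most $T$, and pad with zero functions. The resulting instance has a feasible point. Its regret is at least the sum of their regrets, and its CCV is the sum of their violations.

(b) Let $N=2$, with communication by exchanges. Suppose that a copy of each agent $i$ plays $x_{i,t}$ and is fed cost gradients $c_{i,t}$ and constraint gradients $q_{i,t}$. Suppose that the readings of both copies are permitted by Definition 2 for constraint values $v_t$. Define
$$
f_t(x)=\sum_{i=1}^2\langle c_{i,t},x_i-x_{i,t}\rangle,\qquad g_t(x)=v_t+\sum_{i=1}^2\langle q_{i,t},x_i-x_{i,t}\rangle. \tag{1}
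$$
On these functions and readings, the real agents behave as the copies do, up to and including the first round in which either calls an exchange.

**Lemma 3 (Centralized Bounds).** Let a protocol guarantee $(R,V)$, with any amount of communication. If $d\ge T$, then $V\ge\sqrt T$. With $\delta$-approximate readings and any $d\ge1$, we have $V\ge\delta(T-R)$.

The first bound of Lemma 3 is known from [6], and the second adapts a pair of instances from [8]. The main results show how much more a team must pay.

**Theorem 1 (Local Readings).** Let $\sqrt T\le R\le T$, $0\le k<T$ and $\gamma=(T/R)^{1/(k+1)}$.

(i) Algorithm 1 uses at most $k$ exchanges and has
$$\mathcal R(T)\le \tfrac32R,\qquad \mathcal C(T)\le\sqrt{5N(k+1)\gamma T}.$$

(ii) Let $N=2$ and $d=T$. Every protocol with at most $k$ exchanges that guarantees $(R,V)$ has
$$V=\Omega\Big(\frac{\sqrt{\gamma T}}{k+1}\Big),$$
with an absolute constant.

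In particular, the optimal CCV of a silent team of fixed size is $\Theta(T/\sqrt R)$ at regret $O(R)$.

**Theorem 2 (Approximate Readings on a Network).** Fix any graph on $N\ge2$ agents, and let $\tau=\min\{\Delta,T\}$.

(i) Algorithm 2 has $\mathcal R(T)\le17\sqrt T$ and $\mathcal C(T)=O(\Phi(\tau)\log T)$.

(ii) Let agents 1 and 2 be at distance $\Delta$, and let $d=T$. Every protocol that guarantees $(R,V)$ has
$$R+V=\Omega(\Phi(\tau)).$$
For a silent team, $R+V=\Omega(\sqrt\delta\,T)$ holds already for $d=1$.

The constants are absolute. Since also $V\ge\sqrt T$, the optimal CCV at $O(\sqrt T)$ regret is $\tilde\Theta(\Phi(\tau))$.

**Theorem 3 (Approximate Readings with $k$ Exchanges).** Let $0\le k<T$.

(i) Algorithm 2 with $\tau=\lceil T/(k+1)\rceil$ uses at most $k$ exchanges and has
$$\mathcal R(T)\le17\sqrt T,\qquad \mathcal C(T)=O\Big(\Big(\sqrt T+\delta T+\frac{\sqrt\delta\,T}{(k+1)^{1/4}}\Big)\log T\Big).$$

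(ii) Let $N=2$, $d\ge28k+1$ and $\sqrt T\le R\le T/2$. Every protocol with at most $k$ exchanges that guarantees $(R,V)$ has
$$V=\Omega\Big(\delta T+\frac{T\min\{\sqrt\delta,\ \delta\sqrt{T/R}\}}{(k+1)^{1/4}}\Big).$$

The bounds match up to the logarithm when $R=O(\sqrt T)$ and $\delta\ge T^{-1/2}$.

Substituting parameters gives the communication needed to match a single learner.

**Corollary 1 (Communication Needed).** For two agents in arbitrary dimension, the number of exchanges necessary and sufficient for $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ CCV is

- zero with exact readings by all agents ($\delta=0$);
- $\Theta(\log T/\log\log T)$ with local readings;
- $\tilde\Theta(T)$ with $T^{-1/2}$-approximate readings.

**Remark 2 (Mechanism).** The proofs follow a simple intuition. With local readings, an agent that has seen $2n$ violations cannot exclude that its partner has seen only $n$. It must therefore resist its cost about as strongly as that partner does. By induction it can never resist much more than it did at the start. With approximate readings, the same reasoning links the readings $v$ and $v+\delta$. The multiplier can grow by a factor $1+O(v)$ across this link, so it stays nearly constant until $v$ is of order $\sqrt\delta$.

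## IV. Conclusion

For teams with local or approximate readings of a nonseparable constraint, the $T^{3/4}$ barrier is a limit on all deterministic silent protocols. We determined the rate at which communication removes it, both for a budget of exchanges and, with approximate readings, on every network. Given exact partial gradients, the optimal rates are attained without any belief about the joint action.

Several questions remain. Our lower bounds are for deterministic protocols, except that the silent case of Theorem 2 also covers private randomization (Appendix G). The lower bound of Theorem 1 uses a dimension that grows with $T$, and its fixed-dimensional form is open. Theorem 3 is not shown to be tight for $\delta<T^{-1/2}$.

## Appendix

We use two standard facts. If $x^+=\mathcal P(x-h/(2\lambda))$ and $u$ lies in the set projected onto, non-expansiveness gives
$$
\langle h,x-u\rangle\le\lambda\big(\|x-u\|^2-\|x^+-u\|^2\big)+\frac{\|h\|^2}{4\lambda}. \tag{2}
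$$
If $0\le\lambda_1\le\dots\le\lambda_n$ and $0\le\phi_t\le\bar\phi$, summation by parts gives
$$
\sum_{t=1}^n\lambda_t(\phi_t-\phi_{t+1})\le\lambda_n\bar\phi. \tag{3}
$$

### A. Proof of Lemma 1

Drop the index $i$. Let $L_t=\Lambda_t/\tau$, $M_m=\sum_{t\in I_m}L_t$ and $\phi_t=\|a_t-u\|^2$. For the analysis, define $z_{m+2}$ for every block, including the last two.

For $t\in I_m$, apply (2) to the direction $h_t+L_t(a_t-z_m)$. Since $L_t\le\Lambda_t$, the last term of (2) is at most $\|h_t\|^2/(2\Lambda_t)+\frac{L_t}2\|a_t-z_m\|^2$. Also
$$2\langle a_t-z_m,a_t-u\rangle=\|a_t-z_m\|^2+\phi_t-\|z_m-u\|^2 .$$
Hence
$$
\langle h_t,a_t-u\rangle\le\Lambda_t(\phi_t-\phi_{t+1})+\frac{\|h_t\|^2}{2\Lambda_t}+\frac{L_t}2\big(\|z_m-u\|^2-\phi_t\big). \tag{4}
$$

The anchor $z_{m+2}$ is the projection of the $L_t$-weighted mean of the points $a_t-\varepsilon_t/L_t$. Jensen's inequality gives $M_m\|z_{m+2}-u\|^2\le\sum_{t\in I_m}L_t\|a_t-\varepsilon_t/L_t-u\|^2$. Expanding the squares,
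$$
\sum_{t\in I_m}\langle\varepsilon_t,a_t-u\rangle\le\sum_{t\in I_m}\Big(\frac{L_t}2\phi_t+\frac{\|\varepsilon_t\|^2}{2L_t}\Big)-\frac{M_m}2\|z_{m+2}-u\|^2. \tag{5}
$$

Add (4) over all rounds and (5) over all blocks. The terms $L_t\phi_t/2$ cancel, and (3) bounds $\sum_t\Lambda_t(\phi_t-\phi_{t+1})$ by $\Lambda_TD_i^2$. The remaining anchor terms are
$$\tfrac12\sum_mM_m\big(\|z_m-u\|^2-\|z_{m+2}-u\|^2\big).$$
We have $M_m\le\Lambda_T$, and $M_m$ is nondecreasing over full blocks. Apply (3) separately to the odd full blocks, the even full blocks and a possible short block. This bounds the anchor terms by $\frac32\Lambda_TD_i^2$. ∎

### B. Proof of Lemma 2

(a) The comparators have disjoint supports. Their sum therefore lies in the two unit balls, and each function takes the same value on the sum as on the comparator of its own window.

(b) Use induction on $t$. If the real agents play $x_{1,t}$ and $x_{2,t}$, then (1) gives them the same feedback as the copies. They then make the same decisions about calling an exchange and, if neither calls, choose the same next actions. ∎

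### C. Proof of Lemma 3

Write $x^{(j)}$ for coordinate $j$ of agent 1's action. Take $f_t=0$ and $g_t(x)=\epsilon_tx^{(t)}+T^{-1/2}$, where the sign $\epsilon_t$ satisfies $\epsilon_ta_t^{(t)}\ge0$. Every round has violation at least $T^{-1/2}$, and the point with coordinates $-\epsilon_tT^{-1/2}$ is feasible.

For the second bound take $f_t(x)=-x^{(1)}$, and give every agent the reading $\delta a^{(1)}_t$. This feedback is consistent with both $g_t(x)=\delta(x^{(1)}-1)$ and $g_t(x)=\delta x^{(1)}$. The first instance gives $R\ge\sum_t(1-a_t^{(1)})$. The second gives $V\ge\delta\sum_ta_t^{(1)}\ge\delta(T-R)$. ∎

### D. Proof of Theorem 1(i)

Let $u$ be feasible. Then $p_t\le1$ and, by convexity, $p_t\langle\nabla g_t,a_t-u\rangle\ge p_t^2$. The blockwise updates form one projected step on $\mathcal X$, in a direction of squared norm at most $2+2\lambda_t^2p_t^2$. By (2), (3) and $T\le R^2$,
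$$
\mathcal R(T)+\frac12\sum_t\lambda_tp_t^2\le\lambda_T+\frac R2. \tag{6}
$$
If round $T$ is at level 0, then $\lambda_T=R$. Otherwise the preceding level contributes at least $\frac12(\lambda_T/\gamma)\cdot2\gamma=\lambda_T$ to the left side. In both cases $\mathcal R(T)\le3R/2$.

If $p_t>0$, then $a_t$ does not minimize $g_t$, so $\nabla g_t\neq0$ and some agent reads $p_t$. Each level below $k$ therefore has $\sum p_t^2\le N(2\gamma+1)$. At level $k$ we have $\lambda_t=T/\gamma\ge R$, so (6) and $\mathcal R(T)\ge-T$ give $\sum p_t^2\le2\gamma+3$. In total $\sum_tp_t^2\le5N(k+1)\gamma$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### E. Proof of Theorem 1(ii)

*Step 1 (Parameters).* Let $K=10^5$. If $\gamma<12K$, Lemma 3 gives the claim. Otherwise let $M\ge1$ be the largest integer with $2^M\le\gamma/(6K)$, and set
$$
H=2K\,2^M,\quad r=\frac1{\sqrt{k+1}},\quad L=\Big\lfloor\frac T{k+1}\Big\rfloor,\quad n_0=\Big\lfloor\frac L{2^{M+1}}\Big\rfloor,\quad v=\frac r{2\sqrt{n_0}} .
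$$
Since $H\le\gamma/3$ and $3^{k+1}\ge2(k+1)^{3/2}$,
$$
H^{k+1}R\le T/3^{k+1}\le rL. \tag{7}
$$
Using $R\ge T/R\ge\gamma$, we get $L/2^{M+1}\ge KR\ge6K^22^M$. Hence
$$
\sqrt{n_0}\ge K2^{M/2}\ge2(M+1)^4. \tag{8}
$$

We use at most $k+1$ windows. Each has at most $L$ rounds and $n_0$ coordinates, with unit vectors $e_1,\dots,e_{n_0}$. In Steps 2–5, fix a window and a number $0<\rho\le H^kR$ such that *every continuation in this window has regret at most $\rho$*. All gradients and comparators are supported on the window's coordinates.

*Step 2 (Sources).* A *source* for agent $i$ with capacity $n$ is a procedure that operates finitely many copies. One of them, the *head*, is a copy of agent $i$.

In each round, after its copies have chosen their actions, the source declares whether it is *ready*. If it is ready and has served fewer than $n$ requests, its user may place a request. The source then feeds its copies. The head, whose action is $x_t$, receives a cost gradient $c_t$ with $\|c_t\|\le1$. On a request it also receives the reading $v$ and a constraint gradient $q_t$ with $0<\|q_t\|\le1$. Otherwise it receives $q_t=0$ and no reading.

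The source has *type* $(n,b,C,W)$, where $b\ge v$, if two properties hold for every user. They must hold at the end of every round of the window, up to and including the first round in which one of its copies calls an exchange.

- **(S1)** Some $u$ with $\|u\|\le r$ satisfies $\langle q_t,x_t-u\rangle\ge b$ for all requests so far, and $\sum_t\langle c_t,x_t-u\rangle\ge-C$.
- **(S2)** At most $W$ rounds so far began with fewer than $n$ requests served and found the source not ready.

Thus a source makes $n$ constraints easier by $b$ for the comparator, and lowers the regret by at most $C$.

Each agent has a source of type $(n_0,2v,0,0)$. It has one copy, is always ready, and uses $c_t=0$. On request $j$ it uses $q_t=\epsilon_je_j$, where the sign $\epsilon_j$ makes $\langle q_t,x_t\rangle\ge0$. The point $u=-2v\sum_j\epsilon_je_j$ verifies (S1).

*Step 3 (Composition).* Suppose that both agents have sources of type $(n,b,C,W)$ with $b>v$. Let $m\in\{1,2\}$ and $\sigma,\eta\in(0,r/2]$ satisfy
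$$\sigma>(m-1)\eta,\qquad \theta:=\frac{b-v}\sigma\le1,\qquad\theta\eta\ge v .$$
We claim that both agents have sources of type
$$
\big(mn,\ \theta\eta,\ \eta\bar A,\ W+\bar A\big),\qquad \bar A=\frac{m(C+\rho)}{\sigma-(m-1)\eta}. \tag{9}
$$

Take a new head for agent $i$ and $m$ separate sources for the other agent, called *children*. Call a round *low* if the head has $\langle e_j,x_t\rangle<0$ for some $j\le m$. In a low round set $c_t=-e_j$ for the least such $j$. In other rounds set $c_t=0$.

The new source is ready if the round is not low and some child with unused capacity is ready. On a request, it passes the request to the first such child $j$ and gives the head $q_t=\theta e_j$.

Fix a time at which (S1) and (S2) are required. Let $A_j$ count the rounds so far with $c_t=-e_j$, and let $A=\sum_jA_j$.

To bound $A$, fix $j$. Glue the new head to the head of child $j$ by Lemma 2(b), with $v_t=v$ on all requests to the new source and $v_t=0$ otherwise. These are valid local readings, because a request passed to the other child yields a constraint that involves agent $i$ alone.

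As comparator, use the point given by (S1) for child $j$, and use $\sigma e_j-\eta\sum_{l\le m,\,l\ne j}e_l$ for agent $i$. On a request passed to child $j$, the comparator's constraint value is at most $v+\theta\sigma-b=0$. On any other request it is at most $v-\theta\eta\le0$. So this is a continuation, and its regret bound gives
$$
\sigma A_j-\eta(A-A_j)-C\le\rho .
$$
Summing over $j$ yields $A\le\bar A$.

Now $u=-\eta\sum_{j\le m}e_j$ verifies (S1) for the new source. Each request has $\langle q_t,x_t-u\rangle\ge\theta\eta$, and $\sum_t\langle c_t,x_t-u\rangle\ge-\eta A$.

For (S2), consider the last round so far that began with fewer than $mn$ requests served. Some child had unused capacity at the start of that round, and so in all earlier rounds. Whenever the new source was not ready in these rounds, either the round was low or that child was not ready. This happened at most $\bar A+W$ times, which proves (9).

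*Step 4 (Iteration).* Let $\beta_j=(j+1)^2$. Starting from the source of Step 2, perform two compositions for each $j=M,M-1,\dots,1$.

- First use $m=1$, $\eta=r/2$ and $\sigma=\dfrac{r(b-v)}{2(\beta_j^2+1)v}$. The input has $b=2v$ if $j=M$ and $b=\beta_{j+1}v$ otherwise, so $\sigma\le r/2$. The output has $b=(\beta_j^2+1)v$.
- Then use $m=2$, $\sigma=r/2$ and $\eta=r/(2\beta_j)$. The output has $b=\beta_jv$ and twice the capacity.

In both compositions $\theta\le4(j+1)^4v/r$, which is at most 1 by (8).

Define the normalized price of a source as $\pi=\dfrac{(C+\rho)\,n_0v}{\rho\,nb}$. Initially $\pi=1/2$. Writing primes for the output of a composition, (9) gives
$$
\pi'=\frac b{b-v}\cdot\frac\sigma{\sigma-(m-1)\eta}\cdot\pi+\frac{n_0v}{n'b'} .
$$
The very first factor $b/(b-v)$ equals 2. Apart from it, stage $j$ contributes at most three nontrivial factors, each at most $\beta_j/(\beta_j-1)$. Since $\prod_{j\ge1}\beta_j/(\beta_j-1)=2$, the product of all factors is at most 16.

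The ratios $n'/n_0$ run through $1,2,2,4,4,\dots$, and $b'\ge4v$. The additive terms therefore sum to at most $3/4$. Thus $\pi\le20$ throughout.

Consequently each composition in stage $j$ has
$$
\bar A=\frac{C'}\eta\le20\rho\,\frac{n'}{n_0}\,\frac\theta v\le\frac{160\,\rho\,2^M}r\,(j+1)^42^{-j}.
$$
Since $\sum_{j\ge1}(j+1)^42^{-j}=299$, the values $\bar A$ sum to at most $K\rho2^M/r=H\rho/(2r)$. We draw two conclusions.

- Every source used in the construction has $C\le H\rho/2$.
- The final source has capacity $n=2^Mn_0\in[L/4,L/2]$ and, by (7), $W\le L/2$.

*Step 5 (One window).* Run the final source for agent 1, placing a request whenever allowed. Alongside it run an *idle* copy of each agent, which receives zero gradients and no readings. Stop after $L$ rounds, or as soon as any copy calls an exchange.

By (S1) and $b\ge v$, gluing any head to the idle copy of the other agent gives a continuation with regret at least $-H\rho/2$. Gluing the two idle copies gives one with regret zero. Every copy is idle or is the head of some source. So if a copy calls, we obtain a continuation that contains an exchange and has regret at least $-H\rho/2$.

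If no copy calls, then (S2) and $n+W\le L$ show that all $n$ requests are served. Gluing the final head to the idle copy of agent 2 gives violation
$$
nv=\frac r2\sqrt{2^Mn}\ge\frac r4\sqrt{2^ML}\ge\frac{\sqrt{\gamma T}}{4\sqrt{24K}\,(k+1)}. \tag{10}
$$

*Step 6 (All windows).* Number the windows $\ell=0,\dots,k$. We maintain that $R$ minus the total regret of the continuations chosen before window $\ell$ is at most $H^\ell R$. This holds for $\ell=0$. By Lemma 2(a), it allows us to use $\rho=H^\ell R$ in window $\ell$.

If a copy calls, append the continuation containing the exchange. The invariant persists because $\rho+H\rho/2\le H\rho$. This cannot happen in all $k+1$ windows, since the protocol makes at most $k$ exchanges. Some window therefore yields (10). ∎

All constraint values at the played actions are nonnegative here. The bound thus also holds for the signed violation $[\sum_tg_t(a_t)]^+$.

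### F. Proof of Theorems 2(i) and 3(i)

*Step 1 (Implementation).* If $\tau=\Delta$, agent 1's multipliers for block $I_m$ reach all agents by flooding during $I_{m+1}$. If $\tau=T$, no correction is ever used. If $\tau=\lceil T/(k+1)\rceil$, one exchange at each of the at most $k$ block boundaries suffices, and $\tau\le2T/(k+1)$. It remains to prove $\mathcal R(T)\le17\sqrt T$ and $\mathcal C(T)=O(\Phi\log T)$ for any $\tau$.

*Step 2 (Disagreement).* We have $|p_{i,t}-p_{1,t}|\le2\delta$, so $|s_{i,t}-s_{1,t}|\le2\delta/w$. The map $p\mapsto p\min\{1,p/w\}$ is 2-Lipschitz on $[0,\infty)$, so $|Q_{i,t}-Q_{1,t}|\le4\delta T$. Hence $|\ln(\Lambda_{i,t}/\Lambda_{1,t})|\le\delta/(4w)\le1/4$. It follows that
$$
\Lambda_{i,t}\le2\Lambda_{1,T},\qquad|\mu_{1,t}-\mu_{i,t}|\le\frac{3\delta\Lambda_{i,t}}{w\Phi}.
$$
Using $\Lambda_{i,t}\ge\sqrt T$, $\Phi^2\ge T$ and $w^4\ge\delta^2\tau/T$, we obtain
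$$
\frac{\|h_{i,t}\|^2}{2\Lambda_{i,t}}\le\frac{\|\nabla_if_t\|^2}{\sqrt T}+\frac{\Lambda_{i,t}\|\nabla_ig_t\|^2}T,\qquad
\frac{\tau\|\varepsilon_{i,t}\|^2}{2\Lambda_{i,t}}\le\frac92\cdot\frac{\Lambda_{i,t}\|\nabla_ig_t\|^2}T .
$$

*Step 3 (Combining).* Sum Lemma 1 over the agents, using $\sum_iD_i^2\le1$. For every $u\in\mathcal X$,
$$
\sum_t\langle\nabla f_t+\mu_{1,t}\nabla g_t,\,a_t-u\rangle\le\sqrt T+16\Lambda_{1,T}.
$$
Take $u$ to be the best feasible point. If $\mu_{1,t}>0$, then $g_t(a_t)\ge p_{1,t}$. By convexity, the left side is thus at least $\mathcal R(T)+\sum_t\mu_{1,t}p_{1,t}$. Convexity of the exponential gives
$$
\sum_t\mu_{1,t}p_{1,t}=\frac1\Phi\sum_t\Lambda_{1,t}(Q_{1,t}-Q_{1,t-1})\ge17\big(\Lambda_{1,T}-\sqrt T\big).
$$
Therefore $\mathcal R(T)+\Lambda_{1,T}\le18\sqrt T$, and so $\mathcal R(T)\le17\sqrt T$.

Since $\mathcal R(T)\ge-T$, the same inequality gives $Q_{1,T}\le17\Phi\ln(18+\sqrt T)$. Finally,
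$$[g_t(a_t)]^+\le p_{1,t}+2\delta\le s_{1,t}p_{1,t}+w/4+2\delta ,$$
so $\mathcal C(T)\le Q_{1,T}+3\Phi$. ∎

### G. Proof of Theorem 2(ii)

The case $\delta=0$ follows from Lemma 3, so let $\delta>0$. We first treat two agents that cannot communicate during a window of $L$ rounds. The window uses one coordinate, with unit vector $e$.

*Step 1 (A chain of copies).* Let $J\ge1$ be an integer with $8J^2\delta\le r$. Run copies $0,1,\dots,6J$. The odd ones are copies of agent 1 and the even ones are copies of agent 2. Set $\nu_j=(j-4J)\delta$.

In a given round, let $x_j$ be the $e$-coordinate of copy $j$'s action. Put $\xi_j=[-x_j]^+$ for $j\ge1$, and $\xi_0=0$. Copy $j$ receives the cost gradient $-e$ if $\xi_j>0$, and zero otherwise.

Call the round *active* if $\sum_j\xi_j\le r/4$. In an inactive round, all constraint gradients and readings are zero. In an active round, copy $j$ receives the reading $\nu_j$ and the constraint gradient $\theta_je$, where
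$$
\theta_0=0,\qquad\theta_j(r+\xi_j)=\theta_{j-1}(r-\xi_{j-1})-\nu_j. \tag{11}
$$
Unrolling this recursion gives
$$
\theta_j(r+\xi_j)=-\sum_{l=1}^j\nu_l\prod_{m=l}^{j-1}\frac{r-\xi_m}{r+\xi_m}. \tag{12}
$$
Each product is at most 1 and at least $1-2\sum_m\xi_m/r\ge1/2$. Among $\nu_1,\dots,\nu_{6J}$ the negative terms come first, and their absolute values sum to a number in $[6J^2\delta,8J^2\delta]$. The positive terms sum to a number in $[2J^2\delta,3J^2\delta]$. Hence $0\le\theta_j\le8J^2\delta/r\le1$.

*Step 2 (Adjacent copies form an instance).* For $1\le j\le6J$, glue copies $j-1$ and $j$. Use the constraint value $\nu_j$ in active rounds and $0$ otherwise. Both readings are within $\delta$ of this value.

Take the comparator $re$ for copy $j$ and $-re$ for copy $j-1$. In an active round its constraint value is
$$
\nu_j+\theta_j(r-x_j)-\theta_{j-1}(r+x_{j-1})\le0
$$
by (11). We call this continuation $j$.

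Let $A_j$ count the rounds with $\xi_j>0$, and let $B_j$ be the sum of $\xi_j$ over all rounds. The regret and violation of continuation $j$ are
$$
\Gamma_j=r(A_j-A_{j-1})+B_j+B_{j-1},\qquad V_j=[\nu_j]^+\cdot\#\{\text{active rounds}\}. \tag{13}
$$

*Step 3 (Averaging).* Since $A_0=0$, the sum telescopes to give $\sum_j\Gamma_j\ge\sum_jB_j$. An inactive round adds more than $r/4\ge2J^2\delta$ to $\sum_jB_j$. An active round adds at least $2J^2\delta$ to $\sum_jV_j$. Thus
$$
\frac1{6J}\sum_{j=1}^{6J}(\Gamma_j+V_j)\ge\frac{J\delta L}3, \tag{14}
$$
and some continuation has regret plus violation at least $J\delta L/3$.

*Step 4 (Networks).* Take $L=\min\{\lceil\Delta/2\rceil,T\}$. Let copy $j$ now simulate the entire network from its state at the start of the window. All agents in this simulation receive the readings of copy $j$, and only the designated agent receives nonzero gradients.

In continuation $j$, give the readings of copy $j-1$ to the agents at distance less than $\Delta/2$ from the agent playing copy $j-1$. Give the readings of copy $j$ to all other agents. An action within the window depends on that window's feedback only up to distance $L-1<\Delta/2$. By induction on the round, agents 1 and 2 act exactly as in their simulations. So (13) and (14) remain valid.

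*Step 5 (All windows).* Use $E=\lfloor T/L\rfloor$ windows, with $r=E^{-1/2}$ and $J=\lfloor\sqrt{r/(8\delta)}\rfloor$. Then $EL\ge T/2$ and $r\ge\sqrt{\tau/(2T)}$. If $J\ge1$, then (14) and Lemma 2(a) give
$$
R+V\ge J\delta T/6=\Omega\big(T\sqrt{r\delta}\big)=\Omega\big(\delta^{1/2}T^{3/4}\tau^{1/4}\big).
$$
Because $R\ge0$ and $\delta\le1$, Lemma 3 gives $R+V\ge\delta T$ in any dimension. This also covers $J=0$, where $\sqrt{r\delta}\le3\delta$. For $d=T$, Lemma 3 supplies the term $\sqrt T$.

For a silent team we have $E=r=1$, so one coordinate suffices for $R+V=\Omega(\sqrt\delta\,T)$. ∎

The silent bound also holds in expectation for privately randomized agents, against an environment that sees $a_t$ before choosing $f_t$ and $g_t$. The environment draws $j$ uniformly, lets the real agents serve as copies $j-1$ and $j$, and simulates the other copies with independent coins. The joint law of the copies does not depend on $j$, so we may take expectations in (14). The second bound of Lemma 3 holds in expectation by the same proof.

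### H. Proof of Theorem 3(ii)

Lemma 3 gives $V\ge\delta T/2$. Let $\delta>0$, and set
$$
E=28k+1,\quad r=E^{-1/2},\quad L=\Big\lfloor\frac TE\Big\rfloor,\quad\rho=\frac{2R}E,\quad
J=\Big\lfloor\sqrt{r\min\Big\{\frac1{8\delta},\frac T{288R}\Big\}}\Big\rfloor .
$$
If $J=0$, the second term of the claimed bound is $O(\delta T)$ and we are done. So let $J\ge1$. Then $r\ge288R/T\ge T^{-1/2}$, which gives $E\le T$ and $L\ge T/(2E)$.

*Step 1 (One window).* Run the chain of Appendix G, but call a round active only if all $\xi_j$ are zero. Stop after $L$ rounds, or as soon as a copy calls an exchange. Equations (11)–(13) still hold. We choose a continuation of one of three kinds.

(a) If some $\Gamma_j>\rho$, take continuation $j$.

Otherwise, summing (13) over $1,\dots,j$ gives $rA_j\le6J\rho$ for every $j$. Give continuation $j$ a new comparator, namely $-(r/J)e$ for copy $j$ and $0$ for copy $j-1$. In an active round its constraint value is at most $\nu_j-\theta_jr/J$. This is nonpositive if $\nu_j\le0$. It is also nonpositive if $\nu_j>0$, because then (12) gives $\theta_jr\ge3J^2\delta$ while $\nu_j\le2J\delta$. With this comparator the regret is at least $-rA_j/J\ge-6\rho$.

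(b) If a copy called an exchange, take a continuation containing that copy, with the new comparator.

(c) If no copy called, take continuation $6J$ with the new comparator. The number of inactive rounds is at most $\sum_jA_j\le36J^2\rho/r\le L/2$. The violation is therefore at least $2J\delta\cdot L/2=J\delta L$.

*Step 2 (Counting).* Do this in $E$ successive windows, and let $n_a,n_b,n_c$ count the three kinds. By Lemma 2(a),
$$
\rho E/2=R\ge\rho n_a-6\rho(n_b+n_c),
$$
so $n_b+n_c\ge E/14$. Each window of kind (b) contains an exchange, so $n_b\le k\le E/28$. Hence $n_c\ge E/28$, and
$$
V\ge\frac E{28}J\delta L\ge\frac{J\delta T}{56}
=\Omega\Big(\frac{T\min\{\sqrt\delta,\ \delta\sqrt{T/R}\}}{(k+1)^{1/4}}\Big).
$$
This completes the proof. ∎
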